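# Adversarial Examples and Unforeseen Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that resists adversarial examples in one metric can often be broken in another. Döttling, Grosse, Backes and Molloy showed, for one problem and one class of metrics, that choosing the metric after training forces models to be large. We determine how far this effect goes.

Our main result is positive: robustness generalizes across metrics. From classifiers hardened for earlier metrics on $\mathbb R^d$, and without any data, we compute a classifier for a newly announced metric. Over any sequence of metrics of polynomial distortion, an input that the hardened classifiers protect is broken at most $O(d\log d)$ times, at a slightly smaller attack budget. Consequently, training for $O(d\log d)$ metrics suffices to handle any such class up to constant error. These bounds are optimal.

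Our procedure takes exponential time, and we show that efficiency changes the answer. If one-way functions exist, then for every finite class of norms, the worst-case blow-up in model size for efficient classifiers that may abstain equals a covering number of the unit balls. This number can be exponential in $d$.

## 1 Introduction

An evasion attack moves a correctly classified input slightly, so that the classifier returns the wrong label. A metric specifies what "slightly" means, and most defenses are built for one metric that is fixed in advance. We call a classifier hardened for one particular metric a *specialist*.

**The Arms Race over Metrics.** Attackers need not respect the defender's choice, and specialists routinely fail when the metric changes [19, 23]. The usual response is to train again for the new metric, after which the cycle repeats [10, 11]. Experiments suggest that robustness against some attacks carries over to others [8], and that the cycle may eventually saturate [28]. We know of no general theorem of this kind.

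**Lower Bounds from Bounded Storage.** Döttling, Grosse, Backes and Molloy [13] gave a reason for pessimism. Under cryptographic assumptions, they built a problem with $n$ features and a class of weighted Hamming metrics in which each metric has a specialist of size $\ell$. An efficient classifier for the whole class needs size about $n\ell/2$. They conclude that compactness conflicts with robustness in an uncertain metric.

Their theorem concerns one problem and one class, and it puts no limit on how bad things can get. There are exponentially many essentially different norms on $\mathbb R^d$. A specialist for one of them may behave arbitrarily under attacks in the others. So the basic question remains:

> *For how many metrics must a defender train before it can handle all the others?*

### 1.1 Our Contributions

We answer this question for unbounded and for efficient classifiers. The attack budget is normalized to 1. A metric $\Delta$ on $\mathbb R^d$ is *$\kappa$-regular* if
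$$\|x-z\|_2/\kappa\le\Delta(x,z)\le\|x-z\|_2 .$$
After a common rescaling, all $\ell_p$-norms with polynomially related budgets are $\mathrm{poly}(d)$-regular. A regular metric need not be translation invariant or have a short description.

We model the arms race as a game. In each round the attacker announces a metric, and the defender must answer with a classifier for it. Only afterwards does the defender receive a specialist for that metric. The defender never sees a sample, a label or an error rate.

Some form of announcement is needed. Give $(2,0)$ the label 0 and $(0,2)$ the label 1, and consider the norms $\max(|x_1|/5,|x_2|)$ and $\max(|x_1|,|x_2|/5)$. Each has a perfect specialist, but the two require different labels at the origin.

**Theorem 1 (Informal).** *Let all metrics be $\kappa$-regular, and let the defender give up 1% of the budget. There is a defender with the following properties.*

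1. *For every sequence of metrics and every labeled input, if the specialists fail to protect the input in $L$ rounds, then the defender fails in at most $3L+O(d\log(\kappa d))$ rounds.*
2. *Suppose specialists of average robust error $e$ are given for $m$ metrics drawn from an arbitrary distribution. Then the expected robust error in a fresh metric is at most $3e+O(d\log(\kappa d)/m)$.*
3. *For every problem and every class of metrics, some $O(d\log(\kappa d)/\epsilon)$ specialists suffice to reach error $3e_\Delta+\epsilon$ in every metric $\Delta$ of the class. Here $e_\Delta$ is the error of the specialist for $\Delta$.*

*All three $O(\cdot)$ terms are optimal up to constants, already for Mahalanobis norms. For $\epsilon\ge1/(\kappa d)$, the third is optimal as a bound on the size of arbitrary models.*

Nothing is assumed about the data, the hypothesis class or the number of metrics. In item 2, the factor 3 can be made arbitrarily close to 1.

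On finite instance spaces we need neither regularity nor a loss in budget. For example, consider an image with $d$ eight-bit values that all specialists protect. It is broken in at most $74d+10$ rounds, whatever perturbation sets the attacker invents.

The defender of Theorem 1 is slow, and our second result shows what efficiency costs. For a finite class of norms, let $\tau$ be the least number of its unit balls that cover all perturbations the attacker may use.

**Theorem 2 (Informal).**

1. *Let classifiers be efficient and allowed to abstain. For every finite class of norms, an ensemble of $\tau$ specialists handles the whole class. If one-way functions exist, then for every such class there is a problem on which all models smaller than this ensemble, beyond lower-order terms, are fooled. This holds even if the metric is announced.*
2. *If public-key encryption exists, then for efficient classifiers that never abstain, no fixed polynomial in the dimension bounds the blow-up in model size.*

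When half of the budget is given up, the worst case of $\tau$ over classes of $\ell_p$-norms is $\Theta(\log d)$. For Mahalanobis norms of constant distortion, $\tau$ can be $2^{\Omega(d)}$.

**Perspective.** For announced metrics, the shortage of information identified in [13] costs at most a factor nearly linear in the dimension. About $d\log d$ specialists already contain what is needed for all other metrics. Any larger cost comes from the difficulty of extracting this information, and in the worst case an efficient defender that may abstain cannot improve on the obvious ensemble. Theorem 1 does not give a practical algorithm in high dimension. As in [13], the problems in our lower bounds are artificial.

## 2 Technical Outline

This section explains the ideas. Formal statements and complete proofs are in the Appendix.

**A First Attempt.** The defender could keep the labeled points that all past specialists protect, and protect as many of them as possible in the new metric. This fails. A genuine point may have exponentially many oppositely labeled neighbors. Each new metric can bring two fresh neighbors within reach, so that they outvote the genuine point. The next specialist then rules out only those two.

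**Weights on Inputs.** Instead we keep a weight for every labeled point and protect the largest possible weight. When the specialist arrives, we raise the weight of the points that it protects and we did not. We lower the weight of the points that we protected and it does not. Our choice was at least as heavy as the specialist's, so the total weight cannot grow. Hence no point can have its weight raised too often.

This update comes from apprenticeship learning [18, 24]. We apply it by treating metrics as questions, entire classifiers as answers, and a single labeled input as the unknown reward function.

**From Finite Spaces to $\mathbb R^d$.** The resulting bound is logarithmic in the number of inputs. To make it independent of the extent and the precision of the data, we round to a grid and play a separate game in each cell of a coarse partition. A point near a wall is unprotected, and it would be so in every round. We therefore use $10d+1$ shifted partitions and take a majority. Each point is near a wall in at most $d$ of them.

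**Why $d\log d$ Is Optimal.** One might expect that only $d$ directions can be attacked independently. However, as in coin weighing [14], there are $\Theta(d\log d)$ vectors of constant length whose subset sums are well separated. We label a subset sum by the parity of the subset. The $i$-th norm makes it cheap to move along the $i$-th vector and so flip the parity. Its specialist needs to know only whether $i$ lies in the subset, and that is useless in every other norm.

**Efficient Classifiers.** Fix a class of norms and give each norm a large key. For each set $J$ of $\tau-1$ norms, some admissible perturbation $v_J$ lies outside all their balls. A sample $x$ carries commitments to itself and to oppositely labeled decoys near the points $x+v_J$. The keys in $J$ accept the decoy for $J$, and all other keys reject it.

A model that is too small for $\tau$ keys knows only keys from some such $J$. It therefore cannot tell this decoy from a genuine sample. The commitments prevent it from exploring the neighborhood of its input, which is what the defender of Theorem 1 does.

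## 3 Related Work

The closest work is [13]. We take from it the question, the use of large keys against small models, and the secret-sharing step that makes our problems learnable. Garg et al. [15] prove lower bounds on model size for a fixed metric, using randomness extraction. Bubeck et al. [6] study the computational hardness of robust learning, also for a fixed metric.

Tramèr and Boneh [26] show that robustness in different norms can be mutually exclusive. Dai et al. [9, 11] bound the gap between two threat models by how far the attacks move the features of a network. Those results concern one classifier that is not told the metric. Ours require the announcement, but no relation between old and new metrics beyond regularity.

Learning with unknown or uncertain perturbation sets is studied in [2, 20, 21]. These works count samples, queries or mistakes on examples for a given hypothesis class. We count metrics. Robust risk with abstention is taken from Tramèr [25].

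Several of our tools are known. Lemma 1 is a version of the method of Syed and Schapire [24], with the fast rate due to Joshi et al. [18]. Diagonally shifted grids appear in Chan [7]. Lemma 2 combines a small-bias generator [1] with a reconstruction argument in the style of Trevisan [27]; see [16] for related multi-instance extraction. Garbling an encryption circuit for a public key that is not yet known is an idea of Döttling and Garg [12].

## 4 Conclusion

For announced metrics of polynomial distortion, the arms race at constant error lasts $\Theta(d\log d)$ rounds in the worst case. For efficient classifiers with abstention, the cost in model size is instead the covering number of the class. It remains open which natural families of specialists admit efficient transfer in high dimension.

## A Overview

The Appendix has four further parts.

**B – Transferring Robustness.** We construct the defender and prove items 1–3 of Theorem 1.

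**C – Big Keys.** We prove an unconditional lemma that limits how many keys a small model can use.

**D – Optimality.** We prove the matching lower bounds.

**E – Efficient Classifiers.** We prove Theorem 2.

We first fix the definitions. A *problem* is a distribution over labeled points $(x,b)\in X\times\{0,1\}$. To avoid questions of measurability, distributions over points and over metrics have countable support. A *classifier* is a function $f:X\to\{0,1,\bot\}$. It is *total* if it never outputs $\bot$.

**Definition 1.** A classifier $f$ *protects* $(x,b)$ in the metric $\Delta$ at radius $\rho$ if $f(x)=b$ and $f(z)\ne1-b$ whenever $\Delta(x,z)<\rho$. We write $\mathrm{err}_{\Delta,\rho}(f)$ for the probability that a sample is not protected.

For total classifiers this is the usual robust risk. The total and the abstaining case correspond to strong and weak robustness in [13].

**Definition 2 (Transfer Game).** In round $t=1,2,\dots$ the attacker announces a metric $\Delta_t$. The defender outputs a classifier $f_t$ and then receives an arbitrary classifier $g_t$, the specialist. In the *total* game all classifiers take values in $\mathcal Y=\{0,1\}$. In the *abstaining* game they take values in $\mathcal Y=\{0,1,\bot\}$.

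A *model* is a bit string $h$. We write $C_h(\Delta,\cdot)$ for the classifier that a deterministic algorithm $C$ computes from $h$ when $\Delta$ is announced. In our lower bounds the problem depends on random keys. The algorithm $C$ is fixed before these are drawn, while $h$ may depend on them arbitrarily.

Throughout, $\kappa\ge2$. We identify a norm with its metric.

## B Transferring Robustness

All results in this section hold for both games.

### B.1 The Weight Update

Let $\Omega$ be a finite set and $0<\beta\le1/2$. In round $t$ a player is given a nonempty family $\mathcal F_t$ of subsets of $\Omega$. The player picks $I_t\in\mathcal F_t$ and is then shown some $J_t\in\mathcal F_t$. We use the following strategy.

- Start with weights $w_1\equiv1$ on $\Omega$.
- Pick $I_t\in\mathcal F_t$ of maximum $w_t$-weight, breaking ties in a fixed way.
- Set $w_{t+1}=w_t\cdot(1+\beta\mathbf 1_{J_t}-\beta\mathbf 1_{I_t})$.

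**Lemma 1.** *Fix $\omega\in\Omega$ and $T$. Let $M$ be the number of rounds $t\le T$ with $\omega\notin I_t$, and $L$ the number with $\omega\notin J_t$. Then*
$$M\le(1+2\beta)L+\frac4{3\beta}\ln|\Omega| .$$

*Proof.* In round $t$ the total weight changes by $\beta(w_t(J_t)-w_t(I_t))\le0$. Hence $w_{T+1}(\omega)\le|\Omega|$.

Let $n_+$ count the rounds with $\omega\in J_t\setminus I_t$, and $n_-$ those with $\omega\in I_t\setminus J_t$. Then $n_+-n_-=M-L$ and $n_-\le L$. We may assume $M>L$. Since $\ln(1+\beta)\ge3\beta/4$ and $\ln(1-\beta^2)\ge-4\beta^2/3$,
$$\ln|\Omega|\ge(M-L)\ln(1+\beta)+n_-\ln(1-\beta^2)\ge\tfrac{3\beta}4(M-L)-\tfrac{4\beta^2}3L .$$
Rearranging and using $16/9\le2$ proves the claim. ∎

**Theorem 3.** *Let $X$ be finite. There is a deterministic defender with the following guarantee for arbitrary metrics, every $(x,b)$ and every number of rounds. If the specialists fail to protect $(x,b)$ at radius 1 in $L$ rounds, then the defender fails at radius 1 in at most $(1+2\beta)L+\frac4{3\beta}\ln(2|X|)$ rounds.*

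*Proof.* Take $\Omega=X\times\{0,1\}$. For each $f:X\to\mathcal Y$, put into $\mathcal F_t$ the set of points that $f$ protects in $\Delta_t$. Output a classifier whose set is $I_t$, and let $J_t$ be the set of $g_t$. Now apply Lemma 1. ∎

This proof uses no property of a metric, so it covers arbitrary perturbation sets. Taking $\beta=1/10$ gives the bound for images in Section 1.1.

### B.2 The Defender on $\mathbb R^d$

Fix $0<\eta<1$ and an integer $R\ge1$, and set
$$s=\frac{\eta}{4\sqrt d},\qquad W=\lceil2\kappa/s\rceil,\qquad H_R=\ln\big(2(RW)^d\big).$$
We write $H=H_{10d+1}$, so that $H=O(d\log(\kappa d/\eta))$.

Let $q(x)$ round each coordinate of $x$ down to a multiple of $s$. Every $\kappa$-regular metric satisfies
$$\Delta(x,q(x))\le\eta/4. \tag{1}$$

For $j=0,\dots,R-1$, the *walls* of partition $j$ are the numbers $(j+Ri)Ws$ with $i\in\mathbb Z$. Its *cells* are the products of intervals $[a,a')$ between consecutive walls. Each cell contains $(RW)^d$ points of the grid $s\mathbb Z^d$. The points $x$ and $q(x)$ always lie in the same cell.

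Call $x$ *interior* for $j$ if every coordinate of $x$ has distance at least $\kappa$ from the walls of partition $j$. The walls of all partitions together are spaced $Ws\ge2\kappa$ apart. So each coordinate rules out at most one partition, and
$$\text{every $x$ is interior for all but at most $d$ partitions.} \tag{2}$$

**Defender $j$** runs a separate copy of the strategy of Lemma 1 in each cell of partition $j$. In a cell with set of grid points $B$, it proceeds as follows.

- Let $\Omega=B\times\{0,1\}$.
- For $\phi:B\to\mathcal Y$, let $S_t(\phi)$ be the set of $(p,b)\in\Omega$ such that $\phi(p)=b$, and $\phi(p')\ne1-b$ for all $p'\in B$ with $\Delta_t(p,p')<1-\eta/2$. Let $\mathcal F_t$ consist of these sets.
- Choose $\phi$ with $S_t(\phi)=I_t$. Define $f^j_t(z)=\phi(q(z))$ on the cell.
- On receiving $g_t$, set $\hat g_t(p)=b$ if $b$ is the only label in $\{0,1\}$ that $g_t$ takes on $q^{-1}(p)$. Otherwise set $\hat g_t(p)=\bot$, or $\hat g_t(p)=0$ in the total game. Let $J_t=S_t(\hat g_t)$.

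The **majority defender** uses $R=10d+1$ and $\beta=1/10$. It sets $f_t(z)=b$ if more than half of the values $f_t^j(z)$ equal the label $b$, and $f_t(z)=\bot$ otherwise. As $R$ is odd, it never abstains in the total game.

**Theorem 4.** *Let all metrics be $\kappa$-regular. Fix any $(x,b)$ and any number of rounds. Let $L$ be the number of rounds in which $g_t$ does not protect $(x,b)$ in $\Delta_t$ at radius 1.*

1. *If $x$ is interior for $j$, then $f_t^j$ fails to protect $(x,b)$ in $\Delta_t$ at radius $1-\eta$ in at most $(1+2\beta)L+\frac4{3\beta}H_R$ rounds.*
2. *The majority defender fails to do so in at most $3L+34H$ rounds.*

*Proof.* Consider the game in the cell of partition $j$ that contains $x$, and let $\omega=(q(x),b)$.

Suppose that $g_t$ protects $(x,b)$ at radius 1. Let $p'\in B$ satisfy $\Delta_t(q(x),p')<1-\eta/2$. By (1), every $z\in q^{-1}(p')$ has $\Delta_t(x,z)<1$, so $g_t(z)\ne1-b$. Thus $\hat g_t(p')\in\{b,\bot\}$, and in the total game $\hat g_t(p')=b$. For $p'=q(x)$ the label $b$ does occur, namely at $x$, so $\hat g_t(q(x))=b$. Hence $\omega\in J_t$.

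Next suppose that $x$ is interior and $\omega\in I_t$. Then $f_t^j(x)=b$. Let $\Delta_t(x,z)<1-\eta$. By regularity $\|x-z\|_\infty<\kappa$, so $z$ lies in the cell of $x$. By (1), $\Delta_t(q(x),q(z))<1-\eta/2$, and therefore $f_t^j(z)\ne1-b$. So $f_t^j$ protects $(x,b)$ at radius $1-\eta$. Item 1 now follows from Lemma 1.

For item 2, note that $f_t$ protects $(x,b)$ whenever more than half of the $f_t^j$ do. So in each round where $f_t$ fails, at least $5d+1$ of the $f_t^j$ fail. By (2), $x$ is interior for at least $4d+1$ of these. Summing item 1 over the partitions for which $x$ is interior bounds the number of such rounds by
$$\frac{10d+1}{4d+1}\Big(\frac65L+\frac{40}3H\Big)\le3L+34H .\qquad∎$$

**Running time.** The value $f_t(z)$ depends only on the $R$ cells that contain $z$. In the total game, the proof also works with $\hat g_t=g_t|_B$. Finding $I_t$ is then a bipartite problem, as in [4]. Join $(p,0)$ and $(p',1)$ if some point of $B$ has distance less than $1-\eta/2$ from both $p$ and $p'$. Each $S_t(\phi)$ is independent in this graph, and each independent set lies in some $S_t(\phi)$. A minimum cut therefore yields $I_t$. With oracles for the metrics and specialists, $f_t(z)$ takes time $(\kappa d/\eta)^{O(d)}\mathrm{poly}(t)$. In the abstaining game, one must also search the boxes $q^{-1}(p)$ for accepted points.

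### B.3 Unforeseen Metrics and Model Size

**Corollary 1.** *Fix a problem and a distribution $\mu$ over pairs $(\Delta,g)$ of a $\kappa$-regular metric and a specialist. Let $e=\mathbb E\,\mathrm{err}_{\Delta,1}(g)$. From $m$ independent pairs and the metric $\Delta$ of a fresh pair, one can compute a classifier $f$ with*
$$\mathbb E\,\mathrm{err}_{\Delta,1-\eta}(f)\le3e+\frac{34H}m .$$
*For any $0<\beta\le1/2$, one can alternatively achieve $(1+2\beta)e+\frac{4H_{dm}}{3\beta m}+\frac1m$.*

*Proof.* Choose $t\in[m]$ uniformly. Play the first $t-1$ pairs against the majority defender, announce $\Delta$, and output the answer. The expected error equals the average expected error in an $m$-round game with independent pairs. Averaging Theorem 4(2) over $(x,b)$ and over the pairs gives the first bound.

For the second, take $R=dm$ and use defender $j$ for a uniform $j$. By (2), any $x$ fails to be interior with probability at most $1/m$. Apply Theorem 4(1) to the remaining case. ∎

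**Corollary 2.** *Fix a problem and any class of $\kappa$-regular metrics, with specialists $g_\Delta$ of error $e_\Delta$ at radius 1. For every $\epsilon>0$ there is a list of at most $34H/\epsilon$ pairs $(\Delta,g_\Delta)$ with the following property. After playing this list, the majority defender answers every $\Delta$ in the class with a classifier of error at most $3e_\Delta+\epsilon$ at radius $1-\eta$.*

*Proof.* As long as some $\Delta$ violates the conclusion, append its pair to the list. Suppose this happens $T\ge1$ times. Averaging Theorem 4(2) over $(x,b)$ gives
$$T\epsilon<\sum_{t\le T}\big(\mathrm{err}_{\Delta_t,1-\eta}(f_t)-3e_{\Delta_t}\big)\le34H.\qquad∎$$

If each pair has an $\ell$-bit description, the list is a model of size $O(H\ell/\epsilon)$. When instances are short bit strings, a comparable size bound follows from storing samples and using Occam's razor [5]. Corollary 2 stores no samples and does not depend on their length.

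## C Big Keys

Let $\lambda$ be a large security parameter. Identify $\mathbb F=\mathrm{GF}(2^\lambda)$ with $\{0,1\}^\lambda$ as a vector space. Let $\ell\le2^{\lambda/2-1}$ be a multiple of $\lambda$. We read a key $k\in\{0,1\}^\ell$ as a polynomial over $\mathbb F$ of degree less than $\ell/\lambda$. A bit $a$ is encrypted as
$$\mathsf{Enc}(k,a)=(\alpha,\gamma,\;a\oplus\langle\alpha,k(\gamma)\rangle),$$
with $\alpha,\gamma\in\mathbb F$ uniform.

As in [13], a *share* of a list of keys is a pair $(\zeta,Q(\zeta))$. Here $\zeta\in\mathbb F$ is uniform and the coefficients of the polynomial $Q$ encode all the keys. Polynomially many shares reveal the keys by interpolation, except with negligible probability. Including a share in every sample therefore makes the keys efficiently learnable.

Fix a function $P:\{0,1\}^S\times\{0,1\}^r\to[0,1]$, whose arguments are a model and a *transcript*. A *template* $y[\cdot]$ is a transcript with one contiguous gap for a ciphertext. Let $\delta=2^{-\lambda/4}$.

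**Definition 3.** A model $h$ *exposes* a key $k$ if for some template
$$\big|\mathbb E\,P(h,y[\mathsf{Enc}(k,0)])-\mathbb E\,P(h,y[\mathsf{Enc}(k,1)])\big|>\delta .$$

**Lemma 2.** *Let $k_1,\dots,k_m$ be independent uniform keys. Let $t\ge1$, $r\ge\max(\lambda,\log_2m)$ and $S\le t(\ell-5r)$. With probability at least $1-2^{-\lambda}$, every model exposes fewer than $t$ of the keys.*

*Proof.* Fix $h$ and a template, and put
$$F(\alpha,\gamma)=P(h,y[\alpha,\gamma,0])-P(h,y[\alpha,\gamma,1]),\qquad\chi_k(\alpha,\gamma)=(-1)^{\langle\alpha,k(\gamma)\rangle}.$$
The difference in Definition 3 is $|\mathbb E\,F\chi_k|$. For $k\ne k'$,
$$0\le\mathbb E\,\chi_k\chi_{k'}=\Pr_\gamma[k(\gamma)=k'(\gamma)]\le\ell2^{-\lambda}\le\delta^2/2 .$$

Suppose $A\ge1$ keys have $|\mathbb E\,F\chi_k|>\delta$. Sum their characters with suitable signs. Since $|F|\le1$, Cauchy–Schwarz gives $A^2\delta^2<A+A^2\delta^2/2$. Hence $A<2/\delta^2\le2^r$.

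There are at most $r2^r\le2^{2r}$ templates, so $h$ exposes at most $2^{3r}$ of the $2^\ell$ possible keys. A union bound over models and over $t$-subsets of $[m]$ bounds the failure probability by
$$2^Sm^t2^{-t(\ell-3r)}\le2^{-tr}\le2^{-\lambda}.\qquad∎$$

We use the lemma through the following **replacement rule**. Fix the keys and $h$. Suppose each ciphertext in a random transcript uses fresh coins on which nothing else depends. Then changing the plaintexts under unexposed keys changes $\mathbb E\,P$ by at most $r\delta$. To see this, change one plaintext at a time and condition on the rest of the transcript, which is a template.

## D Optimality

In this section $d\ge d_0$ and $\kappa\ge\kappa_0$, for suitable absolute constants. We put
$$n=\lfloor d\ln(\kappa d)/20\rfloor .$$

### D.1 Many Independent Directions

For $v\ne0$, let $P_v$ be the orthogonal projection onto the line spanned by $v$. The Mahalanobis norm
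$$N_v(x)=\big(\|P_vx\|_2^2/\kappa^2+\|x-P_vx\|_2^2\big)^{1/2} \tag{3}$$
is $\kappa$-regular.

**Lemma 3.** *Let $1\le G\le\kappa d$. There are vectors $v_1,\dots,v_{nG}$, divided into $G$ groups of size $n$, whose norms $N_i=N_{v_i}$ satisfy the following.*

1. *$N_i(v_i)\le1/4$.*
2. *$N_i(\sum_ja_jv_j)\ge2$ for every nonzero $a\in\{-1,0,1\}^{nG}$ that is supported in one group and has $a_i=0$.*

*Proof.* Draw vectors $u_j$ independently from $\mathcal N(0,I/d)$, conditioned on $\|u_j\|_2\le2$. By Markov's inequality this condition has probability at least $3/4$. Set $v_j=\kappa u_j/8$. Item 1 is immediate.

Fix $i$, the vector $u_i$, and some $a$ as in item 2 with $k$ nonzero entries. Without the conditioning, the component of $\sum_ja_ju_j$ orthogonal to $u_i$ has squared length distributed as $\frac kd\chi^2_{d-1}$. Item 2 can fail only if
$$\chi^2_{d-1}<\frac{256d}{k\kappa^2}\le\frac{512}{k\kappa^2}(d-1).$$
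The Chernoff bound gives $\Pr[\chi^2_{d-1}\le y(d-1)]\le(\mathrm ey)^{(d-1)/2}$ for $0<y<1$. For $\kappa\ge512\,\mathrm e$, the failure probability is thus at most $(k\kappa)^{-d/4}$. The conditioning increases it by a factor of at most $2^k$.

By a union bound, item 2 fails somewhere with probability at most
$$nG^2\sum_{k=1}^n\binom nk4^k(k\kappa)^{-d/4}.$$
Put $Z=\kappa d$. Then $5n\le Z^2$ and $nG^2\le Z^4$. We split the sum in two.

- The terms with $k<\sqrt d$ add up to at most $(5n)^{\sqrt d}\kappa^{-d/4}\le Z^{2\sqrt d}\kappa^{-d/4}$.
- The other terms add up to at most $5^n(\kappa\sqrt d)^{-d/4}\le Z^{d\ln5/20-d/8}\le Z^{-d/25}$.

The total is at most $d^{4+2\sqrt d}\kappa^{4+2\sqrt d-d/4}+Z^{4-d/25}$. For large $d_0$ this is below 1, uniformly in $\kappa\ge\kappa_0$. ∎

For a group $\Gamma$ and $a\in\{0,1\}^\Gamma$, call $x(a)=\sum_{j\in\Gamma}a_jv_j$ a *candidate*. Its label is the parity $\pi(a)$. Lemma 3 has two consequences.

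- **(A)** If $i\in\Gamma$, the candidates with a given value of $a_i$ have pairwise $N_i$-distance at least 2. If $i\notin\Gamma$, this holds for all candidates. In both cases, the total classifier that returns the label of the nearest such candidate protects all of them at radius 1.
- **(B)** Let $i\in\Gamma$, and let $a^i$ be $a$ with bit $i$ flipped. Then $x(a)$ and $x(a^i)$ have opposite labels and $N_i$-distance at most $1/4$. No classifier protects both in $N_i$ at radius $1/2$.

### D.2 The Lower Bounds

**Theorem 5.** *The following hold with $\kappa$-regular Mahalanobis norms and with total specialists of error 0 at radius 1. The defender may abstain, and is evaluated at radius $1/2$.*

1. *Every defender, even a randomized one, can be made to fail on some fixed labeled point in at least $n/2$ rounds in expectation.*
2. *For $m\ge n$, every procedure with the inputs of Corollary 1 has expected error at least $(n-1)/(8m)$ for some problem and some $\mu$.*
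3. *Fix $d$, $\kappa$ and $1/(\kappa d)\le\epsilon\le1/3$, and let $\ell\ge\lambda^2$ be polynomial in $\lambda$. There are a finite class of norms and a problem with random keys, whose specialists are learnable and have size $\ell+O(1)$, such that the following holds. For every $C$, with probability at least $1-2^{-\lambda}$, every model of size at most $\frac n{6\epsilon}(\ell-O(\lambda))$ has error greater than $\epsilon$ in some announced norm of the class.*

*Proof.* *Item 1.* Take $G=1$ and a uniform $a$. Let the problem consist of the single point $(x(a),\pi(a))$. By (A), there is a specialist $g_i$ for $N_i$ that depends only on $a_i$. Announce $N_1,\dots,N_n$ in turn. The answer $f_i$ is independent of $a_i$, even given the other bits of $a$. By (B) it fails with probability at least $1/2$. Now fix a worst $a$.

*Item 2.* Use the same random problem. Let $\mu$ give mass $1/(2m)$ to each pair $(N_i,g_i)$ with $i\ge2$, and the rest to $i=1$. Each $i\ge2$ is absent from the $m$ training pairs with probability at least $1/2$. So the fresh metric is unseen with probability at least $(n-1)/(4m)$. In that case the procedure fails with probability at least $1/2$, as in item 1. Again fix a worst $a$.

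*Item 3.* Take $G=\lfloor1/(3\epsilon)\rfloor\ge1/(6\epsilon)$ and uniform keys $k_1,\dots,k_{nG}$. A sample is drawn as follows.

- Choose a group $\Gamma$, a string $a\in\{0,1\}^\Gamma$ and a label $b$, all uniformly.
- Form a header $Y$ from $\Gamma$, the bit $b\oplus\pi(a)$, the ciphertexts $\mathsf{Enc}(k_j,a_j)$ for $j\in\Gamma$, and a share.
- Read $Y$ as an integer and output $x=3\kappa nY\,e_1+x(a)$ with label $b$.

We have $\|x(a)\|_2\le\kappa n/4$, and a perturbation of norm less than 1 has Euclidean length less than $\kappa$. Hence $Y$ can be recovered from any such perturbation of $x$. The specialist for $N_i$ stores $i$ and $k_i$. It recovers $Y$, decrypts $a_i$ if $i\in\Gamma$, and obtains $\pi(a)$ by (A). This yields $b$.

Let a transcript consist of an index $i$, a label, a header and a string $a$, padded to a length $r=O(\lambda)$ that meets the condition of Lemma 2. Let $P$ indicate that $C_h(N_i,\cdot)$ outputs this label on the corresponding point. By Lemma 2 with $t=nG$, every model of size at most $nG(\ell-5r)$ leaves some key $k_i$ unexposed.

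Condition on $i\in\Gamma$. Obtain $\tilde x$ from $x$ by replacing $x(a)$ with $x(a^i)$. Since $b\oplus\pi(a)=(1-b)\oplus\pi(a^i)$, the pair $(\tilde x,1-b)$ is distributed as a sample in which the plaintext under $k_i$ has been flipped. The replacement rule gives
$$\Pr[C_h(N_i,\tilde x)=1-b]\ge\Pr[C_h(N_i,x)=b]-r\delta .$$

Protection requires both $C_h(N_i,x)=b$ and $C_h(N_i,\tilde x)\ne1-b$. The probabilities of these two events add up to at most $1+r\delta$. So the conditional error is at least $(1-r\delta)/2$. The overall error is at least $(1-r\delta)/(2G)$, which exceeds $\epsilon$ for large $\lambda$. ∎

## E Efficient Classifiers

"Efficient" now means time polynomial in $\lambda$. All primitives are assumed secure against polynomial-size circuits.

### E.1 The Covering Number Is the Exact Price

**Definition 4.** Let $N_1,\dots,N_m$ be norms on $\mathbb R^d$ with open unit balls $K_1,\dots,K_m$, and let $0<\rho\le1$. The *covering number* $\tau_\rho$ is the least size of a set $I\subseteq[m]$ with
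$$\bigcup_{j\in[m]}\rho K_j\subseteq\bigcup_{i\in I}K_i .$$

**Theorem 6.** *Fix any norms $N_1,\dots,N_m$ and any $\rho$, and let $\tau=\tau_\rho$.*

1. *For every problem and all specialists $g_1,\dots,g_m$, there is one classifier that only evaluates $\tau$ of them. Its error at radius $\rho$ in every $N_j$ is at most the sum of their errors at radius 1.*
2. *Assume that one-way functions exist. There is a polynomial $r(\lambda)$ such that, for every polynomial key length $\ell>5r$, there is an efficiently samplable problem with random keys and the following properties.*

   *(a) Each $N_i$ has an efficient and efficiently learnable specialist of size $\ell+O(1)$. It may abstain, and has negligible error at radius 1.*

   *(b) Let $C$ be efficient. With probability at least $1-2^{-\lambda}$ over the keys, for every model $h$ of size at most $\tau(\ell-5r)$ there are an index $j$ and an efficient attack $x\mapsto\tilde x$ with $N_j(\tilde x-x)<\rho$ and*
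   $$\Pr[C_h(N_j,\tilde x)=1-b]\ge\Pr[C_h(N_j,x)=b]-\mathrm{negl}(\lambda).$$
   *In particular, the error in $N_j$ at radius $\rho$ is at least $1/2-\mathrm{negl}(\lambda)$.*

As $\ell/r$ grows, the factors in items 1 and 2 both tend to $\tau$.

*Proof of item 1.* Take $I$ as in Definition 4. Output a label if all $g_i$ with $i\in I$ output it, and abstain otherwise. Suppose all these specialists protect $(x,b)$. Then the output at $x$ is $b$. If $z-x\in\rho K_j$, then $z-x\in K_i$ for some $i\in I$. So $g_i(z)\ne1-b$, and the output at $z$ is not $1-b$. ∎

*Proof of item 2.* We use Naor's commitment scheme, which exists if one-way functions do [17, 22]. Its public random string is drawn afresh and included in each commitment. An honestly generated commitment has no opening to a different message, except with negligible probability. Commitments to any two messages of equal length are computationally indistinguishable.

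**Geometry.** Let $J\subseteq[m]$ have size $\tau-1$. By the minimality of $\tau$, there are an index $j(J)$ and a vector $v_J$ with $N_{j(J)}(v_J)<\rho$ and $N_i(v_J)\ge1$ for all $i\in J$. Scaling $v_J$ up slightly makes all these inequalities strict, so we may take $v_J$ to have dyadic coordinates. For a small enough power of two $\sigma$, all $v_J$ then lie in $\sigma\mathbb Z^d$, and for all $|\theta|\le\sigma$,
$$N_{j(J)}(v_J+\theta e_1)<\rho,\qquad N_i(v_J+\theta e_1)>1\quad(i\in J). \tag{4}$$
We call these sets $J$ the *decoy slots*. We add the *genuine slot* $J=[m]$, with $v_{[m]}=0$. The number of slots does not depend on $\lambda$.

**Encoding.** Consider a *header* $Y$ and a *tail* $t$, both bit strings of fixed length, and a *position* $p\in\sigma\mathbb Z^d$ with $\|p\|_\infty\le2^{\lambda+1}\sigma$. Read $Y$ as an integer and $t$ as a binary fraction in $[0,1)$. Define
$$\mathsf{pt}(Y,p,t)=p+\sigma\,(2^{\lambda+3}Y+t)\,e_1 .$$
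This map is injective and efficiently invertible. For large $\lambda$, points with different headers have distance greater than 1 in every $N_i$.

**Sampler.** The keys $k_1,\dots,k_m$ are uniform.

- Choose $b\in\{0,1\}$ and $p\in\sigma\{0,\dots,2^\lambda-1\}^d$ uniformly.
- For each slot $J$, let $p_J=p+v_J$. Let $b_J=b$ for the genuine slot, and $b_J=1-b$ otherwise.
- The *record* of slot $J$ consists of a commitment to $(p_J,b_J)$ and the *marks* $\mathsf{Enc}(k_i,\mathbf 1[i\in J])$ for $i\in[m]$. Arrange the records in uniformly random order.
- The tail $t_J$ consists of the place of this record, the bit $b_J$, and the opening of the commitment.
- Write the list of all tails as the XOR of $m$ strings, any $m-1$ of which are independent and uniform. Encrypt the $i$-th string bit by bit under $k_i$. We call the result the *escrow*.
- Let $Y$ consist of the records, the escrow and a share. Put $x_J=\mathsf{pt}(Y,p_J,t_J)$.
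- Output $x=x_{[m]}$ with label $b$.

**Specialist $i$.** Parse the input as $\mathsf{pt}(Y',p',t')$, where $t'$ names a record and contains a label $b'$ and an opening. Output $b'$ if this opens the record's commitment to $(p',b')$ and the record's $i$-th mark decrypts to 1. In all other cases abstain.

The specialist outputs $b$ at $x$. Suppose it outputs $1-b$ at some $z$ with $N_i(z-x)<1$. Then $z$ has header $Y$. Unless binding fails, $z$ opens the record of a decoy slot $J$, and its position is $p_J$. The mark shows that $i\in J$. So $z-x=v_J+\theta e_1$ with $|\theta|\le\sigma$, contradicting (4). The keys are learnable from the shares, which proves (a).

**Attack.** A transcript is a tuple $(j,c,Y,p,t)$ with $j\in[m]$ and a label $c$. Its length $r$ is polynomial in $\lambda$ and independent of $\ell$. Let $P$ indicate that $C_h(N_j,\mathsf{pt}(Y,p,t))=c$.

By Lemma 2, with probability at least $1-2^{-\lambda}$, every model of the stated size exposes at most $\tau-1$ keys. Fix such keys and a model $h$. Choose a decoy slot $J$ that contains the indices of all exposed keys, and let $j=j(J)$.

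The attack uses the keys, which it can learn from samples. It decrypts the escrow and outputs $\tilde x=x_J$. By (4), $N_j(\tilde x-x)<\rho$.

It remains to compare $\mathbb E\,P$ on the two transcripts
$$(j,\,b,\,Y,\,p,\,t_{[m]})\qquad\text{and}\qquad(j,\,1-b,\,Y,\,p+v_J,\,t_J).$$
We modify both in two steps.

- *Hybrid 1.* Replace every plaintext under a key $k_i$ with $i\notin J$ by 0. These keys are unexposed, so $\mathbb E\,P$ changes by at most $r\delta$. Since $|J|<m$, the escrow is now independent of the tails.
- *Hybrid 2.* Replace each commitment other than the opened one by a commitment to zeros. Their openings no longer appear in the transcript. By hiding, $\mathbb E\,P$ changes negligibly. The bound is uniform in the keys and in $h$, since these can be hardwired into a polynomial-size distinguisher.

In Hybrid 2, the marks of a slot $J'$ encrypt the indicator vector of $J'\cap J$. In particular, the slots $[m]$ and $J$ have identically distributed marks. The order of the records is uniform, so we may exchange the names of these two slots.

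The two transcripts are then the same randomized function of the opened message. That message is $(p,b)$ in the first transcript and $(p+v_J,1-b)$ in the second. The statistical distance between these is at most $\|v_J\|_1/(\sigma2^\lambda)$, which is negligible.

This proves the inequality in (b). The error bound follows as in Theorem 5(3). ∎

An attacker with oracle access to $C_h$ can also find a suitable $J$. It estimates the two probabilities in (b) for each of the constantly many slots, at an inverse-polynomial loss.

**Proposition 1.** *Let $d\ge2$.*

1. *Every finite class of scaled $\ell_p$-norms has $\tau_{1/2}\le\lceil\log_2d\rceil$. Some such class has $\tau_{1/2}>\frac15\log_2d$.*
2. *Some class of 10-regular Mahalanobis norms has $\tau_{1/2}=2^{\Omega(d)}$.*

*Proof.* For item 1, divide the range of $1/p$ into $\lceil\log_2d\rceil$ intervals of length at most $1/\log_2d$. Within an interval, the unscaled norms differ by a factor of at most 2. So the ball with the largest radius contains all balls of that interval after they are halved.

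For the lower bound, take $N_\theta(x)=d^{-\theta/2}\|x\|_{1/\theta}$ for the multiples $\theta\in[0,1]$ of $5/\log_2d$. Let
$$v_\theta=\tfrac15\big(d^{\theta/2}e_1+d^{-\theta/2}(1,\dots,1)\big).$$
Then $N_\theta(v_\theta)\le2/5$, while $N_{\theta'}(v_\theta)\ge\frac15d^{|\theta-\theta'|/2}>1$ for $\theta'\ne\theta$. Every ball is therefore needed.

For item 2, take $2^{\Omega(d)}$ unit vectors whose pairwise inner products have absolute value at most $1/2$. Normalized random sign vectors have this property, by Hoeffding's inequality. Use the norms (3) with $\kappa=10$. Then $N_u(4u)=2/5$, and $N_{u'}(4u)\ge2\sqrt3$ for $u'\ne u$. Again every ball is needed. ∎

On the class in item 2, Corollary 2 bounds the blow-up for unbounded classifiers by $O(d\log d)$ at constant error. By Theorem 6, it is $2^{\Omega(d)}$ for efficient ones.

### E.2 Impossibility of Efficient Transfer without Abstention

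The problem in Theorem 6 uses abstention and high-precision inputs. Our last result needs neither.

We use Yao's garbled circuits [3, 29], which exist if one-way functions do. Let $E(pk,a)$ be a polynomial-size circuit. From $a$ one can efficiently sample a string $\tilde E$ and two labels $L_{i,0},L_{i,1}$ for each bit of $pk$. For every $pk$, the tuple $(\tilde E,(L_{i,pk_i})_i)$ efficiently determines $E(pk,a)$. This tuple is computationally indistinguishable from the output of an efficient simulator $\mathsf{Sim}(pk,E(pk,a))$.

**Theorem 7.** *Assume that perfectly correct IND-CPA secure public-key encryption exists. There are polynomials $d(\lambda)$ and $\ell(\lambda)$ such that, for every polynomial $m(\lambda)$, one can efficiently sample $m$ weighted $\ell_\infty$-norms and a problem on $\{\pm1\}^d$ with the following properties.*

1. *Each norm is $4\sqrt d$-regular. It has an efficient, efficiently learnable total specialist of size $\ell$, with error 0 at radius 1.*
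2. *Let $C$ be efficient and total. Except with negligible probability, every $m$-bit model has error at least $0.49$ at radius $1/2$ in at least 99% of the norms, even when the norm is announced.*

*Proof.* Draw $m$ independent key pairs. Let $E(pk,(b,u))$ be the encryption of $b$ under $pk$ with coins $u$. To draw a sample, choose $b$ and $u$ uniformly and garble $E$ with $a=(b,u)$. The instance consists of $\tilde E$, all labels, and a share of the key pairs, written as a vector of signs. Its length $d$ does not depend on $m$.

For a public key $pk$, let $T_{pk}$ be the set of coordinates that hold $\tilde E$ and the labels $L_{i,pk_i}$. Define
$$N_{pk}(x)=\max\Big(\max_{i\in T_{pk}}|x_i|,\ \tfrac14\max_{i\notin T_{pk}}|x_i|\Big).$$
This norm is $4\sqrt d$-regular and is described by $pk$. The class consists of these norms for the $m$ sampled keys.

A perturbation of norm less than 1 preserves all signs on $T_{pk}$. So the specialist that stores $(pk,sk)$ can evaluate $\tilde E$ and decrypt $b$. On malformed inputs it outputs 0. This proves item 1.

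The attack sets all coordinates outside $T_{pk}$ to zero, at a cost of $1/4$. This also erases the share. Let $A(h,pk)$ be the probability that $C_h(N_{pk},\cdot)$ outputs $b$ on the result. Call $pk$ *weak* for $h$ if $A(h,pk)>0.51$. Let $\nu$ be the maximum, over $m$-bit models, of the probability that a fresh public key is weak. We claim that $\nu$ is negligible.

Let $A'(h,pk)$ be the same success probability when the garbling is replaced by its simulation from an encryption of $b$. By the security of garbling, $|A-A'|$ is negligible, uniformly in $h$ and $pk$.

Hardwire a maximizing $h$ into the following IND-CPA distinguisher. Given $pk$, it estimates $A'(h,pk)$ by sampling, to within $0.001$ except with probability $2^{-\lambda}$. If the estimate exceeds $0.505$, it runs the simulator on its challenge and returns the answer of $C_h$. Otherwise it guesses at random.

When the estimate is accurate, every weak key passes this test, and every key that passes has $A'>0.504$. The advantage is thus at least $0.004\,\nu-O(2^{-\lambda})$. This proves the claim.

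The $m$ public keys are independent. So the probability that some model has at least $m/100$ weak keys among them is at most $2^m\cdot2^m\cdot\nu^{m/100}$, which is negligible. For every key that is not weak, the error is at least $0.49$. ∎

The claim in this proof also rules out an efficient version of Corollary 1 in the total game. Any polynomial number of training pairs forms a model of polynomial size. An independent public key is weak for that model only with negligible probability.
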